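# Tracking a Demand Response Target After O(log log N) Events: Logistic Customers with Smoothed Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregator selects among $N$ residential customers so that their total load reduction meets a target. Each customer follows a logistic response model with its own unknown, bounded parameter. Even with known parameters, a target of order $N$ is missed with mean squared error (MSE) of order $N$. We ask how many events must be observed before this accuracy is attainable.

Suppose that the number of features is fixed, that contexts are exogenous and contain continuous noise during calibration, and that the budget leaves a reserve of order $N$. We prove that $O(\log\log N)$ calibration events suffice. For fixed $\delta>0$ and large $N$, with probability at least $1-\delta$ over the calibration contexts, every later event is served with MSE within $\delta N$ of the known-parameter optimum.

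For shared i.i.d. uniform contexts the order $\log\log N$ is optimal, while forecasting the response of the whole population to MSE $O(N)$ requires $\Omega(\log N)$ events. In this setting, a target can be delivered exponentially sooner than the population's response can be predicted.

## I. Introduction

A demand response (DR) program can replace reserve generation only if it delivers the reduction that the system operator requests. Residential programs have scale in their favor, since the independent opt-outs of $N$ households produce fluctuations of only order $\sqrt N$. Their difficulty is that events are rare, households differ, and behavior changes with weather and prices. A systematic error of $\varepsilon$ per household becomes an aggregate error of $N\varepsilon$. To benefit from scale, the aggregator must bring systematic errors below $N^{-1/2}$ using a short record of each customer.

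Chen, Nie and Li [1] model customer selection as a contextual multi-armed bandit (MAB) with one logistic model per customer. For the objective of maximizing load reduction, they bound the Bayesian regret of exact Thompson sampling (TS). They also formulate target tracking under a cardinality budget [1, Example 2], which they study only numerically. Li, Hu and Li [2] analyze tracking without contexts. For varying targets over $T$ events, their regret is $O(N^2\sqrt{T\log T})$ plus gap-dependent terms. Tracking with continuous control signals is treated in [3]. These results do not determine when a large population becomes reliable.

Contexts make that question harder. Without them, a single past response is an unbiased estimate of the next one. With them, the aggregator must extrapolate through $N$ poorly estimated nonlinear models, and the resulting biases need not cancel. This is the incidental parameter problem [4]. Recent remedies include iterated bias correction [5], order-$q$ orthogonalization, which allows $N=o(T^q)$ [6], and approximate operator inversion [7]. Average effects in fixed-effects logit models are studied in [8]. Applied here, such methods would forecast the average response of a prescribed population.

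An aggregator can also choose whom to call. This paper shows that the choice reduces the required number of events exponentially.

1. **Achievability.** Assume bounded parameters, exogenous smoothed contexts with a fixed number of features, and a budget reserve. For $r$ between a constant and $\sqrt N$, calibration on $O(r\log\log N)$ events gives regret $O(N/\sqrt r)$ at every later event. This holds outside a set of calibration contexts whose probability is exponentially small in $r$.
2. **Optimality.** With shared i.i.d. uniform contexts, every policy has worst-case MSE $N^{2-o(1)}$ at any event $t\le(1-\epsilon)\log_2\log N$, with probability at least $1/2$ over the contexts.
3. **Separations.** On those same contexts, forecasting needs $\Omega(\log N)$ events. If the past contexts lie on a lattice, tracking at a new context can also need $\Omega(\log N)$ events. Exact TS can need $\Omega(N)$ events under a correctly specified two-point prior that depends on the horizon.

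The main tool is a *rehearsal*. It takes $O(\log\log N)$ past responses of one customer and either abstains or reports a simulated response at the new context. Conditional on reporting, its bias is at most $1/N$. The aggregator calls only customers whose rehearsals have reported.

Several ingredients are classical. Removing an unknown parameter by abstaining goes back to von Neumann [9] and Bernoulli factories [10], and the use of the logistic sufficient statistic follows conditional logit methods [11]. We use the duality argument for positive quadrature from [12], a Fourier local limit argument as in [13], and moment-matching lower bounds as in [14]. Separating the ranking of customers from the cutoff follows [2]. To our knowledge, the rehearsal and the doubly logarithmic rate are new.

Section II states the model, Section III builds the algorithm, Section IV proves the main results, and Section V discusses their limits. The lemmas are proved in the Appendix.

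## II. Problem Formulation

### A. Residential DR Model

There are $N\ge16$ customers. At event $t$, the aggregator sees loads $d_{i,t}\in[\underline d,1]$ with $\underline d>0$, contexts $x_{i,t}\in[-1,1]^m$, a target $D_t\ge0$ and an integer budget $b_t\le N$. It selects $S_t\subseteq[N]$ with $|S_t|\le b_t$.

The variable $z_{i,t}\in\{0,1\}$ indicates whether customer $i$ would comply. It has mean $p_{i,t}$ and is observed if $i\in S_t$. As in [1, Example 2], the loss of a set is its MSE,

$$
\ell_t(S)=\mathbb E\Big(\sum_{i\in S}d_{i,t}z_{i,t}-D_t\Big)^2=(\mu_t(S)-D_t)^2+v_t(S),
$$

where

$$
\mu_t(S)=\sum_{i\in S}d_{i,t}p_{i,t},\qquad v_t(S)=\sum_{i\in S}d_{i,t}^2p_{i,t}(1-p_{i,t}).
$$

We extend $\mu_t$ and $v_t$ linearly to fractional selections $y\in[0,1]^N$.

### B. Contextual MAB Model

Write $\hat x=(1,x)$ and $\phi(u)=1/(1+e^{-u})$. Customer $i$ has an unknown parameter $\theta_i\in\mathbb R^{m+1}$, and

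$$p_{i,t}=\phi(\theta_i^\top\hat x_{i,t}).$$

No relation among the parameters $\Theta=(\theta_i)_{i\in[N]}$ is assumed. The regret at event $t$ is

$$
\mathrm{Reg}_t=\mathbb E\,\ell_t(S_t)-\ell_t^*,\qquad \ell_t^*=\min_{|S|\le b_t}\ell_t(S).
$$

The expectation is over past responses and the policy's randomization, with $\Theta$ and the contexts fixed.

**Assumption 1 (bounded, exogenous model).** We have $\|\theta_i\|_1\le L$ for all $i$. Contexts, loads, targets and budgets are generated in advance and do not react to selections or responses. Given them, the $z_{i,t}$ are independent.

**Assumption 2 (smoothed contexts).** There is $\sigma\in(0,1]$ such that, for each customer $i$, each calibration event $t$ and all $\omega\in\mathbb R^m$,

$$
\Big|\mathbb E\big[e^{\mathrm i\omega^\top x_{i,t}}\mid x_{i,1},\dots,x_{i,t-1}\big]\Big|\le1-\sigma\min\{1,\|\omega\|_2^2\}.
$$

For example, an arbitrary sequence perturbed by fresh uniform noise on $[-s,s]^m$, with $s\le1$, satisfies this with $\sigma=s^2/8$. Dependence across customers is unrestricted, so all customers may share the same weather. The condition is not needed after calibration.

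**Assumption 3 (reserve).** There is $\gamma\in(0,1)$ such that each event has a set $S^\circ$ with $|S^\circ|\le b_t-\gamma N$ and $\mu_t(S^\circ)\ge D_t$.

The aggregator knows $L,\sigma,\gamma,\underline d$, but not $S^\circ$. Put

$$\kappa=\phi'(L),\qquad q=\underline d\,\phi(-L),\qquad \alpha=e^{-3L}/12 .$$

Every selected customer contributes at least $q$ to $\mu_t$, and $v_t(S)\ge q\mu_t(S)$. Also, some subset of $S^\circ$ has mean within $1/2$ of $D_t$. Hence

$$
qD_t-\tfrac14\le\ell_t^*\le\tfrac{N+1}4. \tag{1}
$$

The constant $C$ depends only on $L,\sigma,\gamma,\underline d$, and $C_m$ may also depend on $m$. Both can change from line to line.

## III. Algorithm Design

### A. Rehearsing a Response

Fix one customer, a block of $n$ past contexts $x_1,\dots,x_n$, and a new context $x$. A response pattern $z\in\{0,1\}^n$ has probability

$$
\mathbb P_\theta(z)=\frac{e^{\theta^\top\tau(z)}}{Z(\theta)},\qquad
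\tau(z)=\sum_{s=1}^nz_s\hat x_s,\qquad
Z(\theta)=\prod_{s=1}^n\big(1+e^{\theta^\top\hat x_s}\big).
$$

If two patterns satisfied $\tau(z')=\tau(z)+\hat x$, their probability ratio would equal the odds of compliance at $x$, whatever $\theta$ is. Reporting 1 on $z'$, reporting 0 on $z$, and abstaining otherwise would then simulate the new response exactly.

Generic contexts admit no such pair. They do produce $2^n$ finely spread values of $\tau$, so we match weighted clouds of patterns instead. Define

$$
k=\min\Big\{j\ge1:\ \frac{2e^{2L}L^{j+1}}{(j+1)!}\le\frac1N\Big\},\qquad M=16m(k+1)^4. \tag{2}
$$

Then $k\le C\log N$.

**Lemma 1.** Divide $[0,1)^m$ into $M^m$ half-open cells of side $1/M$, and let $\pi_Q$ be any probability measure on cell $Q$. There are weights $w_Q\in[1/2,3/2]$ such that every polynomial $P$ of degree at most $k$ satisfies

$$
M^{-m}\sum_Qw_Q\int P\,d\pi_Q=\int_{[0,1)^m}P(y)\,dy .
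$$

A *box* is a set $B=a+(\{0\}\times[0,1)^m)$ with corner $a\in\mathbb Z\times\mathbb R^m$. Each box is divided into cells as in Lemma 1. A box is *standard* if $a\in\mathbb Z^{m+1}$. The standard boxes tile $\mathbb Z\times\mathbb R^m$, and so do their translates by $\hat x$.

Let $\#Q$ be the number of patterns with $\tau(z)\in Q$. For a standard box $B$, let $n_B$ be the minimum of $\#Q$ over the cells of $B$ and of $B+\hat x$.

If $n_B>0$, apply Lemma 1 separately to these two boxes. Take $\pi_Q$ to be the law of $\tau(z)$ for a uniformly chosen pattern in $Q$, and set

$$
f_0(z)=\frac{n_Bw_Q}{3\,\#Q}\quad\text{if }\tau(z)\text{ lies in cell }Q\text{ of }B,
$$

$$
f_1(z)=\frac{n_Bw_Q}{3\,\#Q}\quad\text{if }\tau(z)\text{ lies in cell }Q\text{ of }B+\hat x.
$$

If $n_B=0$, the corresponding values are zero. Both functions take values in $[0,1/2]$, and neither depends on $\theta$.

Given the observed pattern $z$, the **rehearsal** reports 0 with probability $f_0(z)$, reports 1 with probability $f_1(z)$, and otherwise abstains.

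**Lemma 2 (accuracy).** For any block contexts, any $x\in[-1,1]^m$ and any $\|\theta\|_1\le L$, if a report has positive probability, then

$$
\big|\mathbb P_\theta(\text{report }1\mid\text{report})-\phi(\theta^\top\hat x)\big|\le1/N .
$$

**Lemma 3 (availability).** There are a block length $n\le Cm\log\log N+C_m$ and a property of the block contexts alone, called *good*, such that:

1. On a good block, the rehearsal reports with probability at least $\alpha$, for every $x\in[-1,1]^m$ and every $\|\theta\|_1\le L$.
2. Under Assumption 2, a block of $n$ consecutive contexts of a customer is good with probability at least $3/4$, conditional on that customer's earlier contexts.

The two logarithms have separate sources. Accuracy $1/N$ requires matching $(\log N)^{O(m)}$ moments, and the number of patterns available for matching grows exponentially in $n$.

### B. Offline Optimization Method

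Fix an integer $r$ and put $\eta=10/(\alpha\sqrt r)$. Let $r_0$ be the least $r$ for which $\eta\le\gamma q/6$. We omit the event index.

Given an eligible set $A\subseteq[N]$ and estimates $\tilde p_i\in[0,1]$, consider the linear program

$$
\begin{aligned}
\min_{y\in[0,1]^A}\quad&\sum_{i\in A}y_id_i^2\tilde p_i(1-\tilde p_i)\\
\text{s.t.}\quad&\sum_{i\in A}y_id_i\tilde p_i\ge D-\eta N,\qquad
\sum_{i\in A}y_i\le b-\frac{2\eta N}{q}.
\end{aligned}\tag{3}
$$

Take an optimal vertex $y$ and let $S^0=\{i:y_i=1\}$. If (3) is infeasible, let $S^0=\emptyset$. The *call list* $\mathcal L$ consists of $S^0$ followed by the other members of $A$, each part in index order, truncated to at most $b$ customers.

**Lemma 4.** Suppose that Assumptions 1 and 3 hold, $r\ge r_0$, $\sum_i|\tilde p_i-p_i|\le\eta N$ and $N-|A|\le\eta N$. Then

$$
\mu(S^0)\ge D-2\eta N-2,\qquad
\mu(\mathcal L)\ge D-2,\qquad
v(S^0)\le\ell^*+C(1+\eta N).
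$$

### C. Rehearsal and Selection Algorithm

**Algorithm 1.** The input is $r$, and $n$ is the block length of Lemma 3.

*Calibration.* Divide the customers into $\lceil1/\gamma\rceil$ groups of size at most $\lceil\gamma N\rceil$. Each group fits the budget by Assumption 3. Call each group on $2rn$ consecutive events. Split each customer's record into $r$ *planning* blocks and $r$ *metering* blocks, each consisting of $n$ consecutive events. Calibration takes $T_0=2rn\lceil1/\gamma\rceil$ events.

*At each event $t>T_0$:*

1. Rehearse every block of every customer $i$ at $x_{i,t}$, with independent randomization.
2. Let $\tilde p_i$ be the average of the planning reports, or $1/2$ if there are none.
3. Let $J_i$ be the number of metering reports, and put $A=\{i:J_i\ge1\}$. For $i\in A$, let $\hat p_i$ be the average of those reports.
4. Solve (3) and form $\mathcal L$.
5. Starting from the empty set, add customers in the order of $\mathcal L$. Stop when the credited total $\sum_{i\in S_t}d_{i,t}\hat p_i$ is at least $D_t$, or when the list ends.

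For fixed $m$ and fixed model constants, both $2^n$ and $M^m$ are polylogarithmic in $N$. A rehearsal therefore needs only an enumeration and linear programs of polylogarithmic size.

## IV. Performance Analysis

### A. Main Results

**Theorem 1.** Let Assumptions 1–3 hold, and let $r_0\le r\le\sqrt N$. Algorithm 1 calibrates for

$$T_0\le Cr\,(m\log\log N+C_m)$$

events. With probability at least $1-2\sqrt r\,e^{-r/8}$ over the calibration contexts,

$$\mathrm{Reg}_t\le\frac{CN}{\sqrt r}\qquad\text{for every }t>T_0 .$$

On that event, the bound holds simultaneously for all $\Theta$ and all later contexts, loads, targets and budgets that satisfy Assumptions 1 and 3.

By (1), when $D_t$ is of order $N$, the MSE is within a factor $1+O(r^{-1/2})$ of the optimum.

The lower bounds use a *benchmark* with $L=2$, unit loads, $b_t=N$, $D_t=N/8$, and one context $x_t$ shared by all customers. All hard instances have $p_{i,t}>1/4$, so Assumption 3 holds with $\gamma=1/4$.

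**Theorem 2.** In the benchmark, the following bounds hold with absolute constants $c,C>0$, even if the past responses of all customers are observed. Errors are averaged over a prior on $\Theta$ that is independent of the contexts. In (a)–(c), the prior depends on $t$.

**(a) Tracking.** Let the contexts be i.i.d. uniform on $[-1,1]^m$. For each $t$ there is a prior such that, with probability at least $1/2$ over the contexts, every policy has MSE at least $N^2\exp(-Ct2^t)$ at event $t$.

**(b) Forecasting.** For the same contexts and each $t$, there is a prior such that, with probability at least $1/2$ over the contexts, every forecast of $\sum_{i=1}^Nz_{i,t}$ has MSE at least $N^2e^{-Ct}$.

**(c) Lattice contexts.** Let $x_s\in\{-1,1\}^m$ for $s<t$, and let $x_t$ have first coordinate $1/2$. There is a prior under which every policy has MSE at least $N^2e^{-Ct}$ at event $t$.

**(d) Regret and TS.** For each $T\le cN^2$ there is an i.i.d. two-point prior with the following properties at every $t\le T$. Every policy has average regret at least $cN/\sqrt T$. Exact TS, which minimizes $\ell_t$ under a posterior sample, has MSE at least $cN^2/T$.

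For fixed $m$ and shared uniform contexts, Theorems 1 and 2(a) show that the number of events needed for MSE $O(N)$ is $\Theta(\log\log N)$. Part (b) shows that forecasting the whole population cannot be done so early. Part (c) shows that Assumption 2 cannot be replaced by good conditioning of the design. Part (d) shows that, for fixed $m$, the regret bound at event $T_0+1$ is optimal up to a factor $O(\sqrt{\log\log N})$.

### B. Proof of Theorem 1

*Step 1: the calibration contexts.* Call a customer *regular* if at least half of its planning blocks and at least half of its metering blocks are good. By Lemma 3, the number of good blocks in either family stochastically dominates $\mathrm{Bin}(r,3/4)$. Hoeffding's inequality shows that a customer is irregular with probability at most $2e^{-r/8}$.

By Markov's inequality, at most $N/\sqrt r$ customers are irregular, except with probability $2\sqrt r e^{-r/8}$. This event involves only the calibration contexts. Fix contexts in it, a parameter $\Theta$, and an event $t>T_0$. The rehearsals are now independent across blocks and customers.

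*Step 2: the estimates.* Define

$$\zeta_i=|\tilde p_i-p_i|+\frac1{\max\{J_i,1\}}\in[0,2].$$

For a regular customer, the number $J$ of reports in either family dominates $\mathrm{Bin}(\lceil r/2\rceil,\alpha)$. Hence $\mathbb E(J+1)^{-1}\le2/(\alpha r)$.

Given which planning blocks report, Lemma 2 bounds the expected value of $|\tilde p_i-p_i|$ by $1/N+(J+1)^{-1/2}$. Therefore

$$
\mathbb E\zeta_i\le\frac1N+\sqrt{\frac2{\alpha r}}+\frac4{\alpha r}\le\frac7{\alpha\sqrt r}.
$$

Irregular customers contribute at most $2N/\sqrt r$ in total. Hoeffding's inequality with deviation $N/\sqrt r$ gives

$$
\mathbb P\Big(\sum_i\zeta_i>\eta N\Big)\le e^{-N/(2r)}\le e^{-\sqrt N/2}.
$$

The loss never exceeds $N^2$, so this event contributes at most an absolute constant to the regret.

*Step 3: the cutoff.* Let $\mathcal G$ be generated by all planning outputs and by the indicators of which metering blocks report. The $\zeta_i$, the set $A$ and the list $\mathcal L$ are $\mathcal G$-measurable. Suppose that $\sum_i\zeta_i\le\eta N$. Then Lemma 4 applies, and $\sum_{i\in A}1/J_i\le\eta N$.

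Conditional on $\mathcal G$, the $\hat p_i$ for $i\in A$ are independent. Each has variance at most $1/(4J_i)$ and, by Lemma 2, bias at most $1/N$.

Let $W$ be the largest absolute partial sum of $d_i(\hat p_i-p_i)$ along $\mathcal L$. The absolute biases total at most 1, so Doob's inequality gives

$$\mathbb E[W^2\mid\mathcal G]\le2\eta N+2. \tag{4}$$

Put $X=\mu(S_t)-D$. If the credited total reaches $D$, it lies in $[D,D+1]$, and $|X|\le W+1$. Otherwise $S_t=\mathcal L$, and Lemma 4 gives $-2\le X\le W$. In both cases $|X|\le W+2$.

*Step 4: the loss.* Either $S_t\subseteq S^0$, or $S_t\supseteq S^0$ and

$$v(S_t\setminus S^0)\le\mu(S_t)-\mu(S^0)\le|X|+2\eta N+2 .$$

It follows that

$$\ell(S_t)\le(W+2)^2+v(S^0)+W+2\eta N+4 .$$

By (4) and Lemma 4, its conditional expectation is at most $\ell^*+C(1+\eta N)$. This proves the regret bound. The bound on $T_0$ follows from Lemma 3. $\square$

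### C. Proof of Theorem 2

Let $u_s$ be the first coordinate of $x_s$.

*A prior with hidden directions.* Fix $K$ parameter values $\theta^{(0)},\dots,\theta^{(K-1)}$. Draw a distribution $G$ uniformly from the simplex on these values, and then draw the $\theta_i$ i.i.d. from $G$.

The set $\mathcal A=\{G:\min_jG_j\ge1/(2K^2)\}$ has probability $(1-1/(2K))^{K-1}\ge1/2$. Suppose that $\nu\in\mathbb R^K$ satisfies

$$\textstyle\sum_j\nu_j=0,\qquad\|\nu\|_\infty\le1/(2K^2). \tag{5}$$

Then $\mathcal A+\nu$ lies in the simplex and has the same volume as $\mathcal A$. Let $R(G)$ be the MSE given $G$ and the contexts. We obtain

$$
\mathbb E R(G)\ge\tfrac14\inf_{G\in\mathcal A}\big[R(G)+R(G+\nu)\big]. \tag{6}
$$

The direction $\nu$ may depend on the contexts, although the prior does not.

*Parts (a) and (c).* Suppose that the sums $U(z)=\sum_{s\le t}z_su_s$, for $z\in\{0,1\}^t$, take exactly $K\ge t$ distinct values. Suppose also that these values are separated by at least $\delta\in(0,1]$, and that $U(z)$ determines $z_t$.

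Let $\theta^{(j)}$ have coefficient $j/K$ on the first feature and zeros elsewhere. Then

$$\mathbb P_j(z)=e^{jU(z)/K}/Z_j,\qquad Z_j\le4^t .$$

Choose a polynomial $\sum_{j<K}c_jy^j$ that equals $2z_t-1$ at $y=e^{U(z)/K}$ for every $z$. These $K$ nodes lie in $[1/e,e]$ and have gaps of at least $\delta/(eK)$. Lagrange's formula gives

$$
\sum_j|c_j|\le\sum_{j=0}^{K-1}\frac{\big((1+e)eK/\delta\big)^{K-1}}{j!\,(K-1-j)!}\le(C/\delta)^K .
$$

Put $\nu_j=\varepsilon Z_jc_j$, where $\varepsilon=(\delta/C')^K$ for a large absolute constant $C'$. Then

$$\sum_j\nu_j\mathbb P_j(z)=\varepsilon(2z_t-1)\qquad\text{for all }z. \tag{7}$$

Summing (7) over $z$ gives $\sum_j\nu_j=0$, so (5) holds.

By (7), a customer's first $t-1$ responses have the same law under $G$ and $G+\nu$. Given any such history, its probability of complying at event $t$ is larger under $G+\nu$ by at least $\varepsilon$.

Customers are independent given $G$. Hence the full history and $S_t$ have the same joint law in the two cases, while the conditional means of the delivered load differ by at least $\varepsilon|S_t|$.

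If $|S_t|\ge D_t/2$, the two conditional MSEs sum to at least $\varepsilon^2D_t^2/8$. If $|S_t|<D_t/2$, each is at least $D_t^2/4$. Now (6) gives

$$\mathbb ER(G)\ge N^2(\delta/C)^{2K}. \tag{8}$$

For (a), every nonzero $a\in\{-1,0,1\}^t$ satisfies $\mathbb P(|\sum_sa_su_s|<\delta)\le\delta$. Take $\delta=3^{-t}/2$. With probability at least $1/2$, all $K=2^t$ sums are then $\delta$-separated, and (8) proves the claim.

For (c), the sums take $K=2t$ values separated by $1/2$, and their fractional parts determine $z_t$. Again (8) applies.

*Part (b).* We use the rational form of the logit likelihood in the exponentiated intercept, which also underlies [8]. For $0\le j\le t$, let $w_j=1+j/t$ and $\theta^{(j)}=(\log w_j,1,0,\dots,0)$.

With $a_s=e^{-u_s}$, the compliance probability at event $s$ is $w_j/(w_j+a_s)$. Put

$$H(w)=\prod_{s<t}(w+a_s),\qquad \nu'_j=\frac{H(w_j)}{\prod_{l\ne j}(w_j-w_l)}.$$

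Then $\|\nu'\|_\infty\le C^t$.

The probability of any history of length $t-1$ is a polynomial in $w$ of degree at most $t-1$, divided by $H(w)$. Divided differences of order $t$ annihilate such polynomials. Thus $\nu'$ annihilates every history probability, and in particular $\sum_j\nu'_j=0$. Dividing $wH(w)$ by $w+a_t$ also gives

$$
\Big|\sum_j\nu'_j\frac{w_j}{w_j+a_t}\Big|
=\frac{a_t\prod_{s<t}|a_s-a_t|}{\prod_{j=0}^t(w_j+a_t)}
\ge C^{-t}\prod_{s<t}|u_s-u_t| .
$$

Each variable $\log(2/|u_s-u_t|)$ is nonnegative and has mean $3/2$. By Markov's inequality, the last product is at least $e^{-3t}$ with probability at least $1/2$.

On that event, scale $\nu'$ by $e^{-Ct}$ to obtain a vector $\nu$ satisfying (5) with $K=t+1$. Any forecast has the same law under $G$ and $G+\nu$, while the means of $\sum_iz_{i,t}$ differ by at least $Ne^{-C't}$. The MSE is at least the squared mean error, so (6) proves (b).

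*Part (d).* Set all slopes to zero and let $\varepsilon=1/(16\sqrt T)$. Each customer is independently *low*, with $p_i=1/2$, or *high*, with $p_i=1/2+\varepsilon$, with equal probabilities.

For a set $S$, let $X=\mu(S)-D$, and let $Y$ be its number of low members. With $\bar p=1/2-\varepsilon$,

$$\ell(S)=\bar pD+X^2+\bar pX+\varepsilon Y/2. \tag{9}$$

By Pinsker's inequality, changing one customer's type changes the law of the history by at most $\sqrt{2T}\,\varepsilon\le1/8$ in total variation. Since $|S_t|\ge D+X$, any policy satisfies

$$\mathbb EY\ge\tfrac12\mathbb E|S_t|-\tfrac N{32}\ge\tfrac N{32}+\tfrac12\mathbb EX. \tag{10}$$

Except with probability $e^{-N/8}$, at least $N/4$ customers are high. In that case some all-high set has $|X|\le1/2$, so $\ell^*\le\bar pD+1/2$. We always have $\ell^*\le N$, and $Ne^{-N/8}\le3$. Equations (9) and (10) therefore give average regret at least $\varepsilon N/64-4$.

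For TS, the sampled types have the prior law. Let $\tilde X$ and $\tilde Y$ be the values of $X$ and $Y$ under the sample. If at least $N/4$ sampled types are high, optimality in (9) gives $\tilde X\le1$ and $\varepsilon\tilde Y\le2$. In all cases,

$$X+\varepsilon Y=(\tfrac12+\varepsilon)|S_t|-D=\tilde X+\varepsilon\tilde Y\le N.$$

Hence $\mathbb EX+\varepsilon\mathbb EY\le6$, and (10) yields $(1+\varepsilon/2)\mathbb EX\le6-\varepsilon N/32$.

Choose $c$ so that $T\le cN^2$ implies $\varepsilon N\ge512$. Every policy then has average regret at least $\varepsilon N/128$. For TS, $\mathbb EX\le-\varepsilon N/128$, so its MSE is at least $(\varepsilon N/128)^2$. $\square$

## V. Conclusion

With bounded logistic customers, a fixed number of exogenous smoothed features and a budget reserve, $O(\log\log N)$ events suffice to approach the known-parameter tracking error. For shared uniform contexts this order is necessary, and it is exponentially smaller than the number of events needed to forecast the population. The gain comes from leaving out customers whose records do not yield an almost unbiased simulation of the coming event.

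These results concern orders of growth. The constants in the proof are exponential in $L$, the additive constant $C_m$ is at least exponential in $m$, and no numerical performance is claimed. Targets are not tracked during calibration. The rehearsal relies on the exact logistic model and does not cover contexts, such as fatigue, that react to past selections. It remains open whether the factor $m$ in $m\log\log N$ is necessary.

## Appendix: Proof of Lemmas

### A. Proof of Lemma 1

Markov's polynomial inequality states that $\|g'\|_\infty\le2j^2\|g\|_\infty$ on $[0,1]$ when $\deg g\le j$. Let $\deg g\le k$, and apply the inequality twice to $y\mapsto\int_0^yg$. This gives $\|g'\|_1\le\Lambda\|g\|_1$, where $\Lambda=4(k+1)^4$. By Fubini's theorem,

$$\|\partial^\beta P\|_1\le\Lambda^{|\beta|}\|P\|_1$$

on the unit cube, for every multi-index $\beta$.

Write $P_Q=\int P\,d\pi_Q$. For $y\in Q$, Taylor expansion at $y$ gives

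$$|P(y)-P_Q|\le\sum_{\beta\ne0}\frac{|\partial^\beta P(y)|}{\beta!\,M^{|\beta|}}.$$

Integrating and summing over cells, we obtain

$$
\sum_Q\int_Q|P-P_Q|\le(e^{m\Lambda/M}-1)\|P\|_1\le\tfrac13\|P\|_1 .
$$

Thus $M^{-m}\sum_Q|P_Q|\ge\frac23\|P\|_1$, so the map $P\mapsto(P_Q)_Q$ is injective. On its image, the functional

$$(P_Q)_Q\mapsto\int P-M^{-m}\sum_QP_Q$$

has norm at most $1/2$ with respect to $M^{-m}\sum_Q|P_Q|$. By the Hahn–Banach theorem, it equals $M^{-m}\sum_Qe_QP_Q$ for some numbers $|e_Q|\le1/2$. Take $w_Q=1+e_Q$. $\square$

### B. Proof of Lemma 2

Write $\theta=(\theta_0,\beta)$ and $I=\int_{[0,1)^m}e^{\beta^\top y}dy\ge e^{-L}$. On the unit cube, $e^{\beta^\top y}$ is within $e^LL^{k+1}/(k+1)!$ of its Taylor polynomial of degree $k$.

Each quadrature in Lemma 1 is a probability measure that integrates this polynomial exactly. By (2), it integrates $e^{\beta^\top y}$ with relative error at most $1/N$.

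Let $a_B$ be the corner of $B$. Summing over standard boxes gives

$$
\mathbb P_\theta(\text{report }j)
=e^{j\theta^\top\hat x}\,\frac{M^mI}{3Z(\theta)}\sum_Bn_Be^{\theta^\top a_B}(1+e_{B,j}),\qquad j\in\{0,1\},
$$

where $|e_{B,j}|\le1/N$. All summands are nonnegative. The log-odds of the report therefore differ from $\theta^\top\hat x$ by at most

$$\log\frac{1+1/N}{1-1/N}\le\frac4N.$$

The claim follows because $\phi$ is $1/4$-Lipschitz. $\square$

### C. Proof of Lemma 3

*Reduction to cell probabilities.* On a standard box $B$ we have $e^{\theta^\top\tau}\ge e^{\theta^\top a_B-L}$. On $B\cup(B+\hat x)$ we have $e^{\theta^\top\tau}\le e^{\theta^\top a_B+2L}$.

Use the first bound together with $\sum_Qw_Q=M^m$. Apply the second to a cell that attains $n_B$. This gives

$$
\mathbb P_\theta(\text{report }0)\ge\frac{e^{-3L}}3\sum_BM^m\min_Q\mathbb P_\theta(\tau\in Q), \tag{11}
$$

where $Q$ ranges over the cells of $B$ and of $B+\hat x$.

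*Smoothing.* Put $h=1/(4mM)$. Let $\xi\in\mathbb R^m$ be independent of $z$, with independent symmetric triangular coordinates on $[-h,h]$. Its characteristic function $\psi$ satisfies $0\le\psi\le1$ and $\int\psi=(2\pi/h)^m$. Let $\rho$ be the density of $\tau+(0,\xi)$ on $\mathbb Z\times\mathbb R^m$.

Write $\hat\omega=(\omega_0,\omega)$. Since $|1-p+pe^{\mathrm iu}|\le1-p(1-p)(1-\cos u)$, the characteristic function of $\tau$ is bounded in modulus by

$$\Psi(\hat\omega)=\prod_{s=1}^n\Big(1-\kappa\big(1-\cos(\hat\omega^\top\hat x_s)\big)\Big).$$

Fourier inversion shows that $|\rho(y)-\rho(y')|\le\Delta$ whenever $\|y-y'\|_\infty\le2$, where

$$
\Delta=\int_{[-\pi,\pi]\times\mathbb R^m}\Psi(\hat\omega)\,\psi(\omega)\min\{1,\|\hat\omega\|_1\}\,d\hat\omega .
$$

This quantity depends on neither $\theta$ nor $x$. Put $V=\big(6\sqrt{(m+1)n}\big)^{m+1}$, and call the block **good** if $V\Delta\le1/4$.

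*Part 1.* Let $Q$ be a cell of $B$ or of $B+\hat x$. Shrink it by $h$ on each side to obtain an open cell $Q^-$, whose volume is

$$M^{-m}\big(1-\tfrac1{2m}\big)^m\ge\tfrac12M^{-m}.$$

If $\tau+(0,\xi)\in Q^-$, then $\tau\in Q$. Every point of $Q$ is within sup-distance 2 of every point of $B$, and $B$ has unit volume. Hence

$$M^m\,\mathbb P_\theta(\tau\in Q)\ge\tfrac12\Big(\int_B\rho-\Delta\Big). \tag{12}$$

Each coordinate of $\tau+(0,\xi)$ has variance at most $n$. By Chebyshev's inequality, all coordinates lie within $2\sqrt{(m+1)n}$ of their means with probability at least $3/4$. That region meets at most $V$ standard boxes.

Sum (12) over those boxes. On a good block, the sum in (11) is then at least $\frac12(\frac34-\frac14)=\frac14$. The rehearsal therefore reports with probability at least $\alpha$.

*Part 2.* Let $g$ be the conditional expectation of $1-\cos(\hat\omega^\top\hat x_s)$ given the earlier contexts. Assumption 2 gives

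$$g\ge\sigma\min\{1,\|\omega\|_2^2\}.$$

Suppose that $\|\omega\|_2\le1$ and $|\omega_0|\le\pi$. The inequality $1-\cos(a-b)\le2(1-\cos a)+2(1-\cos b)$ gives

$$\frac{2\omega_0^2}{\pi^2}\le1-\cos\omega_0\le2g+m\|\omega\|_2^2\le\Big(2+\frac m\sigma\Big)g .$$

Thus $g\ge\|\hat\omega\|_2^2/C_m$ in this range.

Now condition on the contexts before the block, and take expectations of the factors of $\Psi$ successively. We obtain

$$
\mathbb E\Psi(\hat\omega)\le
\begin{cases}
e^{-n\|\hat\omega\|_2^2/C_m},&\|\omega\|_2\le1,\\
e^{-\kappa\sigma n},&\|\omega\|_2>1.
\end{cases}
$$

Integration gives $\mathbb E\Delta\le C_mn^{-(m+2)/2}+2\pi(2\pi/h)^me^{-\kappa\sigma n}$. Therefore

$$\mathbb E[V\Delta]\le C_mn^{-1/2}+C_mM^mn^{(m+1)/2}e^{-\kappa\sigma n}.$$

Take

$$n=\Big\lceil\frac{2m}{\kappa\sigma}\log M+C_m'\Big\rceil.$$

Then $M^me^{-\kappa\sigma n/2}\le1$, so $\mathbb E[V\Delta]\le1/16$ for a sufficiently large $C_m'$ that does not depend on $N$. By Markov's inequality, the block is good with probability at least $3/4$.

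Finally, (2) gives $\log M\le4\log\log N+C_m$, which proves the bound on $n$. $\square$

### D. Proof of Lemma 4

Put $b'=b-2\eta N/q$ and $|y|=\sum_iy_i$. We construct a feasible point of (3) by mixing two selections.

*A selection with spare budget.* Since $b\le N$, at least $\gamma N-\eta N\ge\eta N/q$ members of $A$ lie outside $S^\circ$. Start from the indicator of $S^\circ\cap A$ and add total mass $\eta N/q$ on those members. The result $y^\circ$ satisfies

$$\mu(y^\circ)\ge D,\qquad|y^\circ|\le b-\gamma N+\eta N/q\le b'-\gamma N/2 .$$

In particular, $\mu(A)\ge D$.

*A nearly optimal selection.* Let $S^*$ attain $\ell^*$, and put

$$X^*=|\mu(S^*)-D|,\qquad E=(X^*+3\eta N)/q .$$

Start from the indicator of $S^*\cap A$ and, if necessary, raise coordinates in $A$ until the mean reaches $D$. This adds mass at most $(X^*+\eta N)/q$. The result $y^1$ satisfies

$$\mu(y^1)\ge D,\qquad|y^1|\le b'+E,\qquad v(y^1)\le v(S^*)+E/4 .$$

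*Mixing.* Let $\lambda=E/(E+\gamma N/2)$ and $y^2=(1-\lambda)y^1+\lambda y^\circ$. Then $\mu(y^2)\ge D$ and $|y^2|\le b'$. Moreover,

$$
v(y^2)\le v(S^*)+\frac E4+\frac E{2\gamma}\le\ell^*+C(1+\eta N).
$$

The last step uses $\ell^*=(X^*)^2+v(S^*)$ and $CX^*\le(X^*)^2+C^2/4$.

Replacing $p$ by $\tilde p$ changes the mean or the variance of any fractional selection by at most $\eta N$. Hence $y^2$ is feasible for (3), and the optimal vertex $y$ satisfies

$$v(S^0)\le v(y)\le v(y^2)+2\eta N,\qquad\mu(y)\ge D-2\eta N .$$

A vertex of (3) has at most two fractional coordinates, so $\mu(S^0)\ge D-2\eta N-2$.

If $\mathcal L=A$, then $\mu(\mathcal L)\ge D$. Otherwise $\mathcal L$ contains $b-|S^0|\ge2\eta N/q$ customers beyond $S^0$. Each contributes at least $q$, so $\mu(\mathcal L)\ge D-2$. $\square$

## References

[1] X. Chen, Y. Nie and N. Li, "Online residential demand response via contextual multi-armed bandits," arXiv:2003.03627, 2020.

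[2] Y. Li, Q. Hu and N. Li, "A reliability-aware multi-armed bandit approach to learn and select users in demand response," *Automatica*, 2020; arXiv:2003.09505.

[3] A. Lesage-Landry and J. A. Taylor, "Setpoint tracking with partially observed loads," arXiv:1709.04077, 2017.

[4] J. Neyman and E. L. Scott, "Consistent estimates based on partially consistent observations," *Econometrica*, vol. 16, 1948.

[5] G. Dhaene and M. Weidner, "Approximate functional differencing," arXiv:2301.13736, 2023.

[6] S. Bonhomme, K. Jochmans and M. Weidner, "A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models," arXiv:2412.10304, version of August 2026.

[7] J. Beyhum, G. Dhaene, C. Pakel and M. Weidner, "Approximate operator inversion for average effects in nonlinear panel models," arXiv:2605.05037, 2026.

[8] L. Davezies, X. D'Haultfœuille and L. Laage, "Identification and estimation of average marginal effects in fixed effects logit models," arXiv:2105.00879, 2021.

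[9] J. von Neumann, "Various techniques used in connection with random digits," *National Bureau of Standards Applied Mathematics Series*, vol. 12, 1951.

[10] M. S. Keane and G. L. O'Brien, "A Bernoulli factory," *ACM Transactions on Modeling and Computer Simulation*, vol. 4, 1994.

[11] G. Chamberlain, "Analysis of covariance with qualitative data," *Review of Economic Studies*, vol. 47, 1980.

[12] H. N. Mhaskar, F. J. Narcowich and J. D. Ward, "Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature," *Mathematics of Computation*, vol. 70, 2001.

[13] C. Stone, "A local limit theorem for nonlattice multi-dimensional distribution functions," *Annals of Mathematical Statistics*, vol. 36, 1965.

[14] O. Lepski, A. Nemirovski and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, vol. 113, 1999.
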